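\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\RP}{\mathcal{R}_{\mathsf{P}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{A Short Proof of Learnability under\\ Multi-Instance Weak Supervision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-instance Partial Label Learning (multi-instance PLL), a learner sees
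tuples of $M$ instances together with a function $\sigma$ of their hidden labels.
Wang, Tsamoura and Roth showed that empirical risk minimization learns the hidden
classifier whenever $\sigma$ is \emph{$M$-unambiguous}. Their proof bounds the VC
dimension of an auxiliary loss class and then invokes the VC theorem.
We prove their theorem from first principles in about a page, using convexity,
one induction, and a double count due to Bourneuf, Charbit and Thomass\'e.
The proof needs no VC dimension, ghost sample or concentration inequality.
It also gives a stronger result: the constant is explicit, and a factor
$\log(6cMd)$ disappears from the sample complexity, where $c$ is the number of
labels and $d$ is the Natarajan dimension. The same argument handles unknown
transitions.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that we want to train a classifier, but never get to see the label of an
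individual instance. The instances arrive in tuples $\bx=(x_1,\dots,x_M)$ with
$M\ge2$. Each tuple carries a single weak label $s=\sigma(y_1,\dots,y_M)$, which a
\emph{transition} $\sigma$ computes from the hidden gold labels. Wang, Tsamoura
and Roth \cite{WTR} named this problem \emph{multi-instance PLL}. A standard
example comes from neuro-symbolic learning \cite{DeepProbLog}.

\begin{example}[SUM2]\label{ex:sum}
A training sample consists of two images of digits and the sum of those digits.
A classifier that reads the pair $(3,5)$ as $(4,4)$ is wrong twice, yet it agrees
with the weak label. If it reads $(3,3)$ as $(4,4)$, repeating one mistake in
both positions, then the weak label exposes it.
\end{example}

The main theorem of \cite{WTR} says that exposing repeated mistakes is enough for
Empirical Risk Minimization (ERM) to succeed, and it bounds the number of samples
required. Its proof makes a round trip. The Natarajan dimension is converted into
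a bound on the number of labelings, and that bound is converted into a VC
dimension. The VC theorem is then quoted. The usual proof of that theorem converts
the dimension back into a count, and applies double sampling to the count.
We show that it is enough to count once.

\textbf{Contributions.}
\begin{itemize}
\item We give a short proof of \cite[Theorem~1]{WTR} that quotes no result from
learning theory, see Section~\ref{sec:known}. It bounds a single quantity, the
expected number of error patterns on the training set, from both sides. The lower
bound is the double count of \cite{BCT}. The upper bound is a form of Natarajan's
lemma \cite{Natarajan} that is exponential in the sample size, so the two bounds
can simply be divided.
\item The proof yields the theorem with constant $4$ and with the factor
$\log(6cMd)$ replaced by $3$.
\item We derive sharper forms of two further results of \cite{WTR}: the fast rate,
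see Section~\ref{sec:known}, and learnability under an unknown transition, see
Section~\ref{sec:unknown}.
\end{itemize}

All proofs are in the appendix. Appendix~\ref{app:main} alone is the complete
proof of the main theorem.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, and $[m]=\{1,\dots,m\}$. For a function $h$ and a tuple
$\bx$, we write $h(\bx)$ for the tuple obtained by applying $h$ to each entry.

\textbf{Classifiers.}
Fix an instance space $\X$, a set $\Y$ of $c\ge2$ labels, a distribution $\D$ on
$\X\times\Y$, and a class $\Hc$ of classifiers $h:\X\to\Y$. The \emph{risk} of $h$
is $\R(h)=\Prob_{(X,Y)\sim\D}(h(X)\ne Y)$. In \cite{WTR}, $\Hc$ is the class
$[\mathcal F]$ of argmax predictors of a family of scoring functions. The scores
play no other part in the results considered here.

\textbf{Natarajan dimension.}
A class \emph{shatters} the points $x_1,\dots,x_k$ if there are two-element sets
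$P_1,\dots,P_k\subseteq\Y$ such that every vector in $P_1\times\dots\times P_k$
equals $(h(x_1),\dots,h(x_k))$ for some $h$ in the class. Such points are
necessarily distinct. The \emph{Natarajan dimension} is the largest such $k$; for
two labels it is the VC dimension. We apply these notions to a set
$V\subseteq\Y^N$ by treating its members as functions on $[N]$.

\textbf{Measurability.}
We assume that the classifiers, and the events defined by quantifying over them,
are measurable. The second requirement is automatic for countable classes. The VC
theorem used in \cite{WTR} rests on the same kind of convention \cite{BEHW}.

\section{Learning Under a Known Transition}\label{sec:known}

\textbf{Problem setting.}
Let $M\ge2$ and $\sigma:\Y^M\to\mathcal S$. A \emph{partially labeled sample}
$(\bx,s)$ is generated by drawing $(x_1,y_1),\dots,(x_M,y_M)$ independently from
$\D$ and putting $s=\sigma(y_1,\dots,y_M)$. The \emph{partial risk} of $h$ is
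\[
\RP(h;\sigma)=\Prob\big(\sigma(h(\bx))\ne s\big).
\]
The learner receives $m$ independent samples $(\bx_i,s_i)$. We call $h$
\emph{consistent} if $\sigma(h(\bx_i))=s_i$ for all $i\in[m]$, that is, if its
empirical partial risk is zero. The class is \emph{realizable} if one of its
members has partial risk zero. In that case every empirical partial risk minimizer
is almost surely consistent.

\subsection{ERM Learnability}

We first recall the learnability condition and its effect on the two risks.

\begin{definition}[$M$-unambiguity \cite{WTR}]
The transition $\sigma$ is \emph{$M$-unambiguous} if the map
$a\mapsto\sigma(a,\dots,a)$ is injective on $\Y$.
\end{definition}

The sum in Example~\ref{ex:sum} has this property, while the parity of two bits
does not.

\begin{lemma}[{\cite[Lemma~1]{WTR}}]\label{lem:risk}
If $\sigma$ is $M$-unambiguous, then every classifier $h$ satisfies
\[
\RP(h;\sigma)\ge \R(h)^M/c^{2M-2}.
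\]
Otherwise, there are a distribution and a classifier with $\RP(h;\sigma)=0$ and
$\R(h)=1$.
\end{lemma}

The main theorem passes from these population risks to a finite sample.

\begin{theorem}[ERM learnability]\label{thm:main}
Let $\sigma$ be $M$-unambiguous and let $\Hc$ have Natarajan dimension $d<\infty$.
Let $\epsilon,\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:main}
m\ \ge\ 4\,\frac{c^{2M-2}}{\epsilon^M}
\left(3d\log\frac{c^{2M-2}}{\epsilon^M}+\log\frac1\delta\right).
\end{equation}
Then, for any $\D$, with probability at least $1-\delta$ every consistent
$h\in\Hc$ has $\R(h)<\epsilon$. In the realizable case, this applies to every
empirical partial risk minimizer.
\end{theorem}

\begin{proof}[Proof sketch]
Put $\eta=\epsilon^M/c^{2M-2}$, and let $p$ be the probability that the conclusion
fails. The \emph{error pattern} of $h$ is the set
$\{i:\sigma(h(\bx_i))\neq s_i\}$. Each $I\subseteq[m]$ occurs as an error pattern
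with probability at least $p\eta^{|I|}$. On the other hand, there are no more
patterns than labelings of the $Mm$ training instances. These two facts give
\[
p\,(1+\eta)^m\ \le\ \mathbb E[\text{number of error patterns}]
\ \le\ \eta^{-3d}e^{\eta m/4},
\]
so $p\le\eta^{-3d}e^{-\eta m/4}\le\delta$. The full proof is in
Appendix~\ref{app:main}.
\end{proof}

\textbf{Remark 1 (strength).}
Theorem~1 of \cite{WTR} reaches this conclusion in the realizable case when
\[
m\ \ge\ C_0\,\frac{c^{2M-2}}{\epsilon^M}
\left(d\log(6cMd)\log\frac{c^{2M-2}}{\epsilon^M}+\log\frac1\delta\right),
\]
for an unspecified universal constant $C_0$. For $d\ge1$ we have
$\log(6cMd)\ge\log24>3$, and for $d=0$ the dimension term is absent from both
bounds. Hence Theorem~\ref{thm:main} implies that statement with $C_0=4$.

\textbf{Remark 2 (simplicity).}
The proof in \cite{WTR} depends on four results:
\begin{enumerate}
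\item[(i)] the risk comparison in Lemma~\ref{lem:risk};
\item[(ii)] Natarajan's lemma, which is quoted;
\item[(iii)] a bound on the VC dimension of the partial loss class, obtained by
solving an implicit inequality of the form $v\le A\log v+B$;
\item[(iv)] the realizable VC theorem, which is quoted. Its usual proof takes a
ghost sample, a binomial tail bound, random swaps, the Sauer--Shelah lemma, and a
second implicit inequality.
\end{enumerate}
We keep (i) with its original short argument, and we prove our form of (ii) in one
paragraph. One more paragraph and a substitution replace all of (iii) and (iv).
No implicit inequality has to be solved.

\textbf{A faster rate.}
Following \cite{WTR}, call $\sigma$ \emph{$1$-unambiguous} if there is a position
such that changing the label there, and nowhere else, always changes the value of
$\sigma$. Under this extra condition, the same proof runs with a larger $\eta$.

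\begin{proposition}[Fast rate]\label{prop:fast}
Suppose that $\sigma$ is also $1$-unambiguous and that
$\epsilon\le(2M)^{-M}c^{2-2M}$. Then Theorem~\ref{thm:main} holds with
\eqref{eq:main} replaced by
\[
m\ \ge\ \frac8\epsilon\left(2d\log\frac1\epsilon+\log\frac1\delta\right).
\]
\end{proposition}

This removes the factor $\log(6cMd)$ from the sample bound of
\cite[Proposition~1]{WTR}, on the same range of $\epsilon$ as in its proof.

\section{Extension to an Unknown Transition}\label{sec:unknown}

\textbf{Problem setting.}
The learner now knows only a family $\G$ of transitions that contains $\sigma$.
A pair $(h,\tau)\in\Hc\times\G$ is \emph{consistent} if $\tau(h(\bx_i))=s_i$ for
all $i$. Its partial risk is $\RP(h;\tau)=\Prob(\tau(h(\bx))\ne s)$, where $s$ is
still generated by $\sigma$. Let $d_\G$ be the VC dimension of the class of maps
$(\by,s)\mapsto\mathbf 1\{\tau(\by)\ne s\}$ with $\tau\in\G$.

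\begin{definition}[Unambiguous family and $r$-boundedness \cite{WTR}]
The family $\G$ is \emph{unambiguous} if, for all $\tau\in\G$ and all labels
$a\ne b$, some $\by\in\{a,b\}^M$ has $\tau(\by)\ne\sigma(a,\dots,a)$.
For $r\in(0,1]$, a classifier $h$ is \emph{$r$-bounded} if
$\Prob(Y=a,\,h(X)=a)\ge r\,\Prob(Y=a)$ for every label $a$.
\end{definition}

\begin{theorem}[ERM learnability under an unknown transition]\label{thm:unknown}
Let $\G$ be unambiguous with $d_\G<\infty$. Let $\Hc$ have Natarajan dimension
$d<\infty$ and consist of $r$-bounded classifiers. For $\epsilon,\delta\in(0,1)$,
put $\eta=(r\epsilon)^M/c^{2M-2}$. If
\[
m\ \ge\ \frac4\eta\left(3(d+d_\G)\log\frac1\eta+\log\frac1\delta\right),
\]
then with probability at least $1-\delta$ every consistent pair $(h,\tau)$ has
$\R(h)<\epsilon$.
\end{theorem}

Up to a universal constant, the sample bound of \cite[Theorem~5]{WTR} is this one
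with $3(d+d_\G)$ replaced by $(d+d_\G)\log(6M(d+d_\G))+d\log c$.

\section{Related Work}\label{sec:related}

\textbf{Partial label and neuro-symbolic learning.}
The problem, the unambiguity conditions and the arguments comparing risk with
partial risk all come from \cite{WTR}. Its passage through the VC dimension of a
loss class follows the analysis of superset labels by Liu and Dietterich
\cite{LD}. Later work bounds class-specific risks \cite{WTR2}, and characterizes
learnability for a restricted hypothesis space through constraint satisfaction
\cite{HL}. We know of no other published proof of \cite[Theorem~1]{WTR}.

\textbf{Nets and realizable learning.}
The classical analysis of consistent learners uses double sampling
\cite{HW,BEHW}. The double count that replaces it here (Lemma~\ref{lem:double}) is
due to Bourneuf, Charbit and Thomass\'e \cite[Theorems~6 and~8]{BCT}, who devised
it to obtain nets for partial concept classes; see also \cite[Lemma~4.1]{AHMW}.
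Related arguments use a ghost sample consisting entirely of errors \cite{Hog,HK}.

In terms of Remark~2, quoting the net theorem of \cite{BCT} in place of (iv) would
still require step (iii) and the Sauer--Shelah lemma. Quoting the growth-function
bound of \cite{BEHW} would avoid (iii), but would keep the double sampling.
We avoid both by applying the double count directly to the multiclass labelings.

\textbf{Counting labelings.}
The recursion in Lemma~\ref{lem:count} is the classical one behind the multiclass
Sauer lemmas \cite{Natarajan,HausslerLong}. The weight $t$ is familiar from the
usual proof that $\sum_{i\le d}\binom Ni\le(eN/d)^d$, where one takes $t=N/d$.
We place the weight in the induction hypothesis, which avoids binomial sums. We
then choose it independently of the sample size, which avoids the implicit
inequalities.

\section{Conclusions}

ERM learnability under $M$-unambiguity follows from two elementary bounds on the
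number of error patterns. Comparing them directly shortens the proof and removes a
logarithmic factor. The double count starts from a classifier with no training
errors, so it does not address the surrogate-loss bounds of \cite{WTR}. We also
leave open whether the factor $c^{2M-2}$ can be reduced.

\newpage
\appendix

\section{Proofs for Section~\ref{sec:known}}

\subsection{The main theorem}\label{app:main}

Write $q=\binom c2$. For a classifier $h$, let $E_{ab}=\Prob(Y=a,\ h(X)=b)$.

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
With probability $E_{ab}^M$, all $M$ gold labels are $a$ and all $M$ predictions
are $b$. These events are disjoint. For $a\neq b$, $M$-unambiguity makes each of
them a partial error. By convexity of $u\mapsto u^M$,
\begin{equation}\label{eq:convex}
\RP(h;\sigma)\ \ge\ \sum_{a\ne b}E_{ab}^M
\ \ge\ \frac{\big(\sum_{a\ne b}E_{ab}\big)^M}{(c(c-1))^{M-1}}
\ \ge\ \frac{\R(h)^M}{c^{2M-2}}.
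\end{equation}
If instead $\sigma(a,\dots,a)=\sigma(b,\dots,b)$ for some $a\ne b$, let $\D$ be a
point mass at $(x,a)$ and let $h(x)=b$. Then $\RP(h;\sigma)=0$ and $\R(h)=1$.
\end{proof}

\begin{lemma}[Weighted Natarajan bound]\label{lem:count}
If $V\subseteq\Y^N$ has Natarajan dimension at most $d$, and $t\ge1$, then
$|V|\le t^d(1+q/t)^N$.
\end{lemma}

\begin{proof}
We use induction on $N$, for all $d\ge0$ at once. For $N=0$ we have
$|V|\le1\le t^d$. For $N\ge1$, let $V'$ be the set of prefixes of length $N-1$ of
members of $V$. For each two-element set $P\subseteq\Y$, let $V_P$ be the set of
prefixes that extend to a member of $V$ by both labels in $P$. Any positions
shattered by $V_P$, together with position $N$, are shattered by $V$. So $V_P$ is
empty if $d=0$, and has dimension at most $d-1$ otherwise. A prefix with $k$
extensions lies in $V'$ and in $\binom k2\ge k-1$ of the sets $V_P$. Since $V'$
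has dimension at most $d$, we get
\[
|V|\ \le\ |V'|+\sum_P|V_P|
\ \le\ (t^d+q\,t^{d-1})(1+q/t)^{N-1}\ =\ t^d(1+q/t)^N.\qedhere
\]
\end{proof}

\begin{lemma}[Double count, after \cite{BCT}]\label{lem:double}
Let $Z_1,\dots,Z_m$ be i.i.d., and let $\B$ be a family of sets with
$\Prob(Z_1\in B)\ge\eta>0$ for all $B\in\B$. Call $\{i:Z_i\in B\}$ the
\emph{pattern} of $B$. Let $K$ be the number of distinct patterns, and let $p$ be
the probability that some pattern is empty. Then $p(1+\eta)^m\le\mathbb E[K]$.
\end{lemma}

\begin{proof}
Fix $I\subseteq[m]$ and reveal the $Z_i$ with $i\notin I$. With probability at
least $p$, some $B\in\B$ misses all of them, because this is so whenever some $B$
misses the entire sample. Given such an outcome, fix one such $B$. By
independence, the remaining points all fall in $B$ with probability at least
$\eta^{|I|}$, and then $B$ has pattern $I$. Integrating over the revealed points
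and summing over $I$ gives
\[
\mathbb E[K]=\sum_{I\subseteq[m]}\Prob(I\text{ is a pattern})
\ \ge\ \sum_{I\subseteq[m]}p\,\eta^{|I|}\ =\ p(1+\eta)^m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=\epsilon^M/c^{2M-2}$ and $Z_i=(\bx_i,s_i)$. Let $\B$ consist of the sets
$\{(\bx,s):\sigma(h(\bx))\ne s\}$ for $h\in\Hc$ with $\R(h)\ge\epsilon$. By
Lemma~\ref{lem:risk}, each has probability at least $\eta$. So
Lemma~\ref{lem:double} applies, and its $p$ is the probability that some
consistent $h$ has $\R(h)\ge\epsilon$.

Given the sample, a pattern is determined by the labels that $h$ assigns to the
$Mm$ training instances. These labelings form a subset of $\Y^{Mm}$ of dimension
at most $d$. Take $t=2Mc^2/\eta$ in Lemma~\ref{lem:count}, so that
$qM/t\le\eta/4$. Since $1+\eta\ge e^{\eta/2}$ for $\eta\in(0,1]$,
\begin{equation}\label{eq:tail}
p\ \le\ \frac{t^d(1+q/t)^{Mm}}{(1+\eta)^m}
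\ \le\ \frac{t^d e^{\eta m/4}}{e^{\eta m/2}}\ =\ t^d e^{-\eta m/4}.
\end{equation}
As $M,c\ge2$, both $2M$ and $c^2$ are at most $c^{2M-2}\le1/\eta$. Hence
$t\le\eta^{-3}$, and \eqref{eq:main} says exactly that
$\eta^{-3d}e^{-\eta m/4}\le\delta$.
\end{proof}

\subsection{The fast rate}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Let $\R(h)\ge\epsilon$. If $\R(h)\ge1/(2M)$, then Lemma~\ref{lem:risk} gives
$\RP(h;\sigma)\ge(2M)^{-M}c^{2-2M}\ge\epsilon$. Otherwise, consider the event that
$h$ errs at the position given by $1$-unambiguity and at no other. This event is a
partial error, so
\[
\RP(h;\sigma)\ \ge\ \R(h)(1-\R(h))^{M-1}\ \ge\ \R(h)(1-M\R(h))\ \ge\ \epsilon/2 .
\]
The derivation of \eqref{eq:tail} therefore applies with $\eta=\epsilon/2$ and
$t=4Mc^2/\epsilon$. Since $4Mc^2\le(2M)^Mc^{2M-2}\le1/\epsilon$, it yields
$p\le\epsilon^{-2d}e^{-\epsilon m/8}\le\delta$.
\end{proof}

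\section{Proofs for Section~\ref{sec:unknown}}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Fix $(h,\tau)$ and a label $a$. By $r$-boundedness,
$E_{aa}\ge r\sum_{b\ne a}E_{ab}$. We claim that the event ``all gold labels are
$a$ and $\tau(h(\bx))\ne s$'' has probability at least $r^M\sum_{b\ne a}E_{ab}^M$.

If $\tau(a,\dots,a)\ne\sigma(a,\dots,a)$, then the prediction $(a,\dots,a)$ alone
contributes $E_{aa}^M$, which is enough. Otherwise, for each $b\ne a$ choose
$\by_b\in\{a,b\}^M$ with $\tau(\by_b)\ne\sigma(a,\dots,a)$. Each $\by_b$ must
contain $b$, so these vectors are distinct. The prediction $\by_b$ contributes a
product of $M$ factors, each equal to $E_{aa}$ or $E_{ab}$ and hence at least
$rE_{ab}$. This proves the claim. Summing over $a$ and using the convexity step in
\eqref{eq:convex}, we obtain
\[
\RP(h;\tau)\ \ge\ (r\,\R(h))^M/c^{2M-2}.
\]

Thus Lemma~\ref{lem:double} applies to the sets $\{(\bx,s):\tau(h(\bx))\ne s\}$
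with $\R(h)\ge\epsilon$ and $\tau\in\G$. Take $t=2Mc^2/\eta$, so that
$t\le\eta^{-3}$ as before. The training instances have at most $t^d(1+q/t)^{Mm}$
labelings. Each labeling fixes the $m$ pairs $(h(\bx_i),s_i)$. By
Lemma~\ref{lem:count} with two labels, $\G$ produces at most $t^{d_\G}(1+1/t)^m$
patterns on these pairs. Since $qM+1\le Mc^2/2$, the total number of patterns is
at most $t^{d+d_\G}e^{\eta m/4}$. Dividing by $(1+\eta)^m$ gives
$p\le\eta^{-3(d+d_\G)}e^{-\eta m/4}\le\delta$.
\end{proof}

\end{document}
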